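# One Tree for Every K-Means Solution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A summary of a clustering instance is most useful when it can stand in for the data no matter which solution is later evaluated on it. Let $(P,\mathrm{dist})$ be a finite metric space with positive weights $w$. For a nonempty set of centers $C\subseteq P$ and an exponent $z\ge1$, write
$$\mathrm{cost}_z(C)=\sum_{p\in P}w(p)\,\mathrm{dist}(p,C)^z ,$$
so that $z=1$ is $k$-median and $z=2$ is $k$-means. A coreset reduces the number of points and preserves the cost of all solutions of size $k$ at once. A tree embedding simplifies the geometry instead. It replaces the metric by an *ultrametric*, in which the points are the leaves of a rooted tree and the distance between two leaves is the height of their lowest common ancestor. In an ultrametric, all point-center assignments take linear time and clustering can be solved exactly.

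Draganov [11] proposes to build $k$-means coresets by clustering on such a tree, and closes by asking what the tree does to squared distances. The standard embeddings fall short in two ways. Their guarantee holds in expectation for one solution at a time, and it breaks down when distances are squared. In this paper we ask whether one tree can preserve every solution, as a coreset does.

We show that it can, and we determine the optimal distortion. For every instance and every $z\ge 1$ there are an ultrametric $d_T$ and weights $w_T$ on $P$ such that, **for all nonempty $C\subseteq P$ simultaneously**,
$$\mathrm{cost}_z(C)\;\le\;\sum_{p\in P}w_T(p)\,d_T(p,C)^z\;\le\;O(\log 2|C|)^z\cdot \mathrm{cost}_z(C). \tag{1}$$
This is Theorem 1. The same tree serves every number of centers, and the bound does not depend on the number of points, the dimension or the aspect ratio. Distortion $\Omega(\log k)$ is necessary for $k$ centers, even with arbitrary tree metrics. In Euclidean space, $\Omega(\log k/\log\log k)$ is necessary (Theorem 4).

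The idea is to stop preserving individual distances. In an ultrametric, the cost of $C$ depends only on which clusters contain no center. If $C$ misses a cluster, then the points deep inside that cluster are far from $C$ in the original metric too. It therefore suffices that each cluster's contribution is paid for by its own deep points. This must hold for every cluster $Q$, rather than on average, because $P\setminus Q$ is one of the solutions.

The tree in (1) reweights the points and may shorten some distances. For $n$ unweighted points we can keep the weights and shorten no distance, at distortion $O(\log^2 n)$ (Theorem 2). For points in $\mathbb R^D$ with aspect ratio $\Delta$, such a tree with polylogarithmic distortion can be built in $\tilde O(nD+n\log\Delta)$ time (Theorem 3). All of these guarantees remain valid when the centers are constrained, are chosen after looking at the tree, or are partly deleted by an adversary.

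## 2 Related Work

Random embeddings into hierarchically separated trees (HSTs) have expected distortion $O(\log n)$ [3, 15], and so preserve the expected $k$-median cost of a fixed solution. Their failure for squared distances is discussed in [8, 10]. Cohen-Addad et al. [8] avoid it by taking the minimum distance over three quadtrees, which is no longer a tree metric. Draganov, Saulpic and Schwiegelshohn [12] use that method to obtain coresets in near-linear time. Exact clustering on a single tree is studied in [9], and [13] solves any ultrametric for all $k$ in the time needed to sort.

The closest worst-case guarantees each give something up. Ramsey-type embeddings [20] have distortion $O(\log n)$, but only for the distances from a constant fraction of the points. Clan embeddings [16] cover all pairs, but copy a point to several leaves, so one center becomes many. The single tree of [1] controls the average distortion over pairs. We know of no earlier single tree that preserves all clustering solutions within a polylogarithmic factor, even for $k$-median. The nearest analogue is Räcke's tree [21], which preserves all cuts of a graph. The clusters in Theorem 2 also resemble Christ's dyadic cubes [7], which require a doubling measure.

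We borrow several tools: the random partitions of [4] with the analysis of [20], padding that depends on a point's rank [14], greedy covering with outliers [6], ball growing [2], forest rounding [19] and shifted grids [5]. We prove the versions that we need.

## 3 Algorithm Description

We first show why the usual trees do not suffice, and then give the constructions and the lower bounds. Throughout, $|P|\ge2$, $\log$ is base 2, and $B(S,r)$ is the set of points of $P$ within distance at most $r$ of $S$. We write
$$\mathrm{far}_C(r)=w(\{p:\mathrm{dist}(p,C)>r\}).$$
Running times count arithmetic operations. Centers are points of $P$; allowing arbitrary Euclidean centers changes the optimum by a factor of at most $2^z$.

### 3.1 Where random trees fail

On the line, a randomly shifted grid of side $R$ separates two points at distance $1$ with probability $1/R$, and their tree distance is then at least of order $R$. Each scale thus contributes about $1$ to their expected distance, but about $R$ to their expected squared distance.

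The failure for all solutions at once is more severe. Let $n$ be a power of two and take the pairs $\{a(n+1),\,a(n+1)+1\}$ for $a=1,\dots,n$. Whatever its shift, the grid of side $n$ splits some pair. If $p$ belongs to that pair, then $P\setminus\{p\}$ costs $1$ on the line and $\Omega(n)^z$ in the quadtree. So no shift works, and we let the tree depend on the data.

### 3.2 $O(\log k)$ distortion for all solutions

Scale the metric so that distinct points are more than $8$ apart. Let $R_i=128^i$ for $i=0,\dots,m$, where $R_m$ is at least the diameter. The construction has three steps:

1. Give each point $p$ a radius $t_i(p)$ at each level $i$.
2. From the top level down, select well-separated sets, called *cores*, that carry a constant share of the weight in every region.
3. From the bottom level up, extend the cores to nested clusters.

The radii are what makes the distortion depend on $k$ rather than $|P|$. We give large radii to the points that a few centers can cover.

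**Lemma 1.** There are measures $\lambda_0,\dots,\lambda_m$ on $P$, each of total mass at most $1$, such that
$$\beta_i(p)=1+\ln\frac1{\lambda_i(B(p,R_i))}\qquad\text{and}\qquad t_i(p)=\frac{R_i}{32\,\beta_i(p)}$$
are finite and positive and satisfy the following.

(a) If $i<j$ and $\mathrm{dist}(p,q)\le R_j/2$, then $t_j(q)\ge64^{j-i}\,t_i(p)$.

(b) Let $b_k=1+\ln(12k^2)$. For every $C$ of size $k$, the points with $\beta_i(p)>b_k$ have weight at most $\mathrm{far}_C(R_i/4)$.

*Proof.* At level $i$, start with all points uncovered. In step $a=1,2,\dots$, choose $c_a\in P$ so that the set $G_a$ of uncovered points in $B(c_a,R_i/2)$ is as heavy as possible. Then mark $B(c_a,R_i)$ as covered. Stop when all points are covered. With $\lambda_{-1}=0$, let $\lambda_i$ be $\lambda_{i-1}/2$ plus a mass of $\frac1{2a(a+1)}$ at each $c_a$. Its total mass is at most $1$, and every ball of radius $R_i$ has positive mass.

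For (a), we have $B(p,R_i)\subseteq B(q,R_j)$ and $\lambda_j\ge2^{i-j}\lambda_i$. Hence $\beta_j(q)\le\beta_i(p)+(j-i)\le2^{j-i}\beta_i(p)$.

For (b), a point covered in the first $2k$ steps has $\beta_i(p)\le b_k$. Let $Z$ be the set of remaining points, and assume it is nonempty. The sets $G_1,\dots,G_{2k},Z$ are disjoint, and $w(G_a)$ is nonincreasing in $a$.

A ball of radius $R_i/4$ meets at most one $G_a$, since step $a$ covers every point within $R_i/2$ of $G_a$. So at least $k$ of the sets $G_1,\dots,G_{2k}$ lie entirely farther than $R_i/4$ from $C$. Together they weigh at least $k\,w(G_{2k})$. By the greedy choice, the points of $Z$ within $R_i/4$ of $C$ weigh at most $k\,w(G_{2k})$. Exchanging these points for those sets gives $w(Z)\le \mathrm{far}_C(R_i/4)$. □

For a core $K$ at level $i$, write $K[\theta]=\bigcup_{p\in K}B(p,\theta\, t_i(p))$. The third property below is the one that a random partition does not provide, since it concerns every set $S$.

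**Lemma 2.** One can choose a family of cores at each level $i$, with union $A_i$, such that:

(a) Every level-$i$ core has diameter at most $6R_i$, and the sets $K[2]$ of one level are disjoint.

(b) If $K$ is at a lower level than $K'$, then $K[2]$ is disjoint from $K'[1]$ or contained in $K'[2]$.

(c) For every $S\subseteq P$, we have $w(S)\le3\,w(A_i\cap B(S,R_i))$.

*Proof.* Suppose that the levels above $i$ have been chosen. Give each point a random tuple of labels as follows.

- Draw $\rho$ uniformly from $[2R_i,3R_i]$. Give each $x$ in the support of $\lambda_i$ an independent exponential clock of rate $\lambda_i(x)$. The first label of $y$ is the point of $B(y,\rho)$ whose clock rings first.
- For each $j>i$, draw $\theta_j$ uniformly from $[1,2]$. The level-$j$ label of $y$ is the level-$j$ core $K'$ with $y\in K'[\theta_j]$, or blank if there is none. It is unique by (a).

Fix $p$ and put $s=2t_i(p)\le R_i/16$. Call $p$ *safe* if all points of $B(p,s)$ have the same tuple. We claim that $p$ is safe with probability at least $3/4$.

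The first label is constant on $B(p,s)$ if the earliest clock in $B(p,\rho+s)$ lies in $B(p,\rho-s)$. Let $\varphi(u)=\ln\lambda_i(B(p,u))$, which is nondecreasing and nonpositive. Given $\rho$, the failure probability is at most
$$1-e^{\varphi(\rho-s)-\varphi(\rho+s)}\le\varphi(\rho+s)-\varphi(\rho-s).$$
The average of this bound over $\rho$ is
$$\frac1{R_i}\left(\int_{3R_i-s}^{3R_i+s}\varphi-\int_{2R_i-s}^{2R_i+s}\varphi\right)\le-\frac{2s}{R_i}\varphi(R_i)\le\frac{2s\,\beta_i(p)}{R_i}=\frac18 .$$

For the level-$j$ label, choose $y\in B(p,s)$ and $q\in A_j$ to minimize $\theta^*=\mathrm{dist}(y,q)/t_j(q)$. If $\theta_j<\theta^*$, the whole ball is blank. If $\theta_j\ge\theta^*+2s/t_j(q)$, the whole ball is labeled by the core of $q$. A failure therefore requires $\theta^*\le2$, in which case $\mathrm{dist}(p,q)\le s+2t_j(q)\le R_j/2$. By Lemma 1(a), it has probability at most $2s/t_j(q)\le4\cdot64^{i-j}$. These bounds sum to less than $1/8$, which proves the claim.

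We now select the cores in rounds, starting from $U=P$. In each round, redraw the labels until the set $W$ of safe points of $U$ has $w(W)\ge w(U)/2$. By Markov's inequality, each attempt succeeds with probability at least $1/2$. Choose $W'\subseteq W$ to maximize
$$\Psi(W')=3\,w(W')-w(U\cap B(W',R_i)).$$
This is a maximum-weight closure problem, so one minimum cut solves it. The set $W'$ is nonempty because $\Psi(W)>0$. Split $W'$ into cores according to the label tuples, and delete $E=U\cap B(W',R_i)$ from $U$. Repeat until $U$ is empty.

The points of a core share their first label, so its diameter is at most $6R_i$. By safety, all of $K[2]$ has the tuple of $K$. Thus the sets $K[2]$ of one round are disjoint. Cores from different rounds are more than $R_i$ apart, so their sets $K[2]$ are disjoint too. This proves (a). Also, $K[2]$ is either contained in $K'[\theta_j]$ or disjoint from it, which proves (b).

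For (c), fix a round and let $Y=W'\cap B(S,R_i)$. No point of $S$ is within $R_i$ of $W'\setminus Y$, so
$$\Psi(W'\setminus Y)\ge\Psi(W')-3w(Y)+w(S\cap E).$$
By maximality, $w(S\cap E)\le3w(Y)$. The sets $E$ partition $P$ and the sets $W'$ partition $A_i$, so summing over the rounds gives (c). □

The cores will give a cost function that charges a price for each cluster without a center. The next lemma turns any such function into a clustering instance. A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 3.** Let $\mathcal L$ be a laminar family of nonempty subsets of $P$ that contains $P$ and all singletons. Let $h\ge0$ be prices on $\mathcal L$ that are positive on singletons. For every $z\ge1$ there are an ultrametric $d_T$ and positive weights $w_T$ such that every nonempty $C$ satisfies
$$\sum_p w_T(p)\,d_T(p,C)^z=\sum_{Q\in\mathcal L:\;Q\cap C=\emptyset}h(Q).$$

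*Proof.* View $\mathcal L$ as a tree, let $Q^+$ be the parent of $Q$, and let $g(Q)$ be the total price of the proper descendants of $Q$. Set $\eta(P)=1$ and define, from the top down,
$$\eta(Q)=\eta(Q^+)\frac{g(Q)}{g(Q)+h(Q)},\qquad \omega(Q)=\frac{g(Q)+h(Q)}{\eta(Q^+)}.$$
The heights $\eta$ are zero at the leaves, positive elsewhere, and nondecreasing towards the root. Hence $d_T(p,q)=\eta(\mathrm{lca}(p,q))^{1/z}$ is an ultrametric.

For an inner node $Q\ne P$, the values $\omega$ of its children sum to $g(Q)/\eta(Q)=\omega(Q)$. Setting $w_T(p)=\omega(\{p\})$ therefore gives $w_T(Q)=\omega(Q)$. Now $d_T(p,C)^z$ is the sum of $\eta(Q^+)-\eta(Q)$ over the sets $Q$ that contain $p$ and miss $C$. After summing over $p$, each set that misses $C$ contributes $\omega(Q)(\eta(Q^+)-\eta(Q))=h(Q)$. □

**Theorem 1.** For every weighted finite metric space and every $z\ge1$, there are an ultrametric $d_T$ and positive weights $w_T$ on $P$ such that, for every $k\ge1$ and every $C\subseteq P$ of size $k$,
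$$\mathrm{cost}_z(C)\le\sum_pw_T(p)\,d_T(p,C)^z\le12\,(2^{15}b_k)^z\,\mathrm{cost}_z(C),\qquad b_k=1+\ln(12k^2).$$
The shape of the tree does not depend on $z$. The construction is always correct and takes expected time polynomial in $|P|$ and $\log\Delta$.

*Proof.* Going up the levels, define the *hull* $H(K')$ of a core $K'$ as the union of $K'[1]$ and all lower-level hulls that meet $K'[1]$. We show by induction that $H(K')\subseteq K'[2]$ and that the hulls are laminar.

If a lower hull $H(K)\subseteq K[2]$ meets $K'[1]$, it lies in $K'[2]$ by Lemma 2(b). So $H(K')\subseteq K'[2]$, and the hulls of one level are disjoint. Next, suppose that a lower hull $H$ meets $H(K')$. If it meets $K'[1]$, it is contained in $H(K')$ by definition. Otherwise it meets a lower hull $H'$ that does meet $K'[1]$. It cannot contain $H'$, so by laminarity $H\subseteq H'\subseteq H(K')$. This completes the induction.

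Let $M_i(C)$ be the total weight of the level-$i$ cores whose hulls miss $C$. We claim that
$$\tfrac13\,\mathrm{far}_C(8R_i)\le M_i(C)\le2\,\mathrm{far}_C\!\left(\frac{R_i}{32b_k}\right). \tag{2}$$
For the left inequality, let $S$ be the set of points farther than $8R_i$ from $C$. If a core comes within $R_i$ of a point $p\in S$, its hull lies within $R_i+6R_i+R_i/16$ of $p$ and so misses $C$. Now apply Lemma 2(c).

For the right inequality, every point $p$ counted by $M_i(C)$ has $\mathrm{dist}(p,C)>t_i(p)$. Those with $\beta_i(p)\le b_k$ therefore weigh at most $\mathrm{far}_C(R_i/(32b_k))$. The others weigh at most $\mathrm{far}_C(R_i/4)$ by Lemma 1(b), which is no larger.

Define $F(C)=3\cdot1024^z\sum_iR_i^zM_i(C)$. Every $p\notin C$ has a level $i$ with $8R_i<\mathrm{dist}(p,C)\le1024R_i$. So (2) gives
$$\mathrm{cost}_z(C)\le1024^z\sum_iR_i^z\,\mathrm{far}_C(8R_i)\le F(C).$$
In the other direction, (2) and a geometric sum give
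$$F(C)\le6\cdot1024^z\sum_pw(p)\sum_{i:\,R_i<32b_k\mathrm{dist}(p,C)}R_i^z\le12\,(2^{15}b_k)^z\,\mathrm{cost}_z(C).$$

Finally, $F(C)$ is a sum of prices over the hulls that miss $C$. Add up the prices of equal hulls, and include $P$ in the family. Each singleton $\{p\}$ is already present, with price $F(P\setminus\{p\})\ge\mathrm{cost}_z(P\setminus\{p\})>0$. Lemma 3 completes the proof. □

The distortion is smaller in structured spaces. Suppose that for every $R$ there is a random partition into parts of diameter at most $R$ that leaves each ball of radius $R/\beta$ uncut with probability at least $7/8$, where $\beta\ge1$. Use it for the first label and set $t_i(p)=R_i/(32\beta)$. The same proof then gives distortion $O(\beta)$ for all $k$. This is a constant for planar metrics [18] and for metrics of bounded doubling dimension [17].

### 3.3 $O(\log^2n)$ distortion without reweighting

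Now let $P$ consist of $n$ unweighted points. We allow repetitions, so $w$ is integral with total $n$. Without reweighting, a cluster that misses $C$ charges all of its points. We therefore need a constant fraction of every cluster to be deep inside it.

We first solve one level of this problem on a graph $G$ whose vertices have positive integer weights summing to $n$. Distances and diameters are measured in $G$. Let $N^a(S)$ be the set of vertices within $a$ edges of $S$, let $N=N^1$, and let $\delta=4\log n$. A *packing* is a family of vertex sets, again called cores, of diameter at most $\delta$ and at pairwise distance at least $3$.

We can *carve* any vertex set $U$ as follows. Start from $B_0=\{v\}$ for some $v\in U$, and let $B_{r+1}=U\cap N^2(B_r)$. Stop at the first $r$ with $w(B_{r+1})\le2w(B_r)$, so that $r\le\log n$. Output the core $K=B_r$ and its *block* $E=B_{r+1}$, delete $E$ from $U$, and repeat. The cores form a packing, the blocks partition $U$, and each core has at least half the weight of its block.

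An *$\ell$-routing*, for $\ell\ge1$, is a packing together with amounts $x(v,K)\ge0$ such that:

- every core satisfies $w(N(K))\le8w(K)$;
- every vertex $v$ sends a total of $w(v)$, and only to cores within distance $\ell$;
- every core $K$ receives at most $4w(K)$.

**Lemma 4.** An $\ell$-routing with $\ell=\lfloor\log n\rfloor+2$ can be found in time polynomial in $n$.

*Proof.* For a packing with union $A$, let $\Pi=8w(A)-w(N(A))$. Start from the empty packing and apply two kinds of moves.

If a core has $w(N(K))>8w(K)$, discard it. The sets $N(K)$ are disjoint, so $\Pi$ increases.

Suppose instead that some set $S$ has $w(S)>4w(A\cap N^\ell(S))$. For some $a\le\log n$, the set $S'=N^a(S)$ satisfies $w(N(S'))\le2w(S')$. Remove the vertices of $N^2(S')\subseteq N^\ell(S)$ from the existing cores, and add the cores obtained by carving $S'$. The result is a packing, and $\Pi$ changes by at least
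$$-8w(A\cap N^2(S'))+4w(S')-w(N(S'))>-2w(S)+2w(S')\ge0 .$$

Since $\Pi$ is an integer and at most $8n$, there are at most $8n$ moves. When none applies, Hall's theorem sends the weight of every vertex to $A$ within distance $\ell$, with each $u\in A$ receiving at most $4w(u)$. A maximum flow finds either this assignment or a violating set $S$. □

A routing may split a heavy vertex among many light cores. We handle this by letting the vertex merge those cores.

**Lemma 5.** Given an $\ell$-routing, one can partition $G$ into parts of diameter at most $4\ell+2\delta$ such that, in every part $Q$, the vertices $v$ with $N(v)\subseteq Q$ weigh at least $w(Q)/16$.

*Proof.* Call a vertex *loose* if it lies in no set $N(K)$. Consider the bipartite graph of positive amounts between loose vertices and cores. While it has a cycle, alternately raise and lower the amounts around the cycle until one vanishes. This preserves all totals and leaves a forest. Root each of its trees at a core.

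Start with one group $N(K)$ per core. Each loose vertex that sends at least half of its weight to its parent joins the parent's group. Every other loose vertex forms one part together with the groups of all its children. The remaining groups are parts by themselves. A core has at most one parent, so this is a partition.

A group has diameter at most $2\ell+\delta$. In a merged part, all vertices are within $2\ell+\delta$ of the merging vertex. This gives the diameter bound.

Let $\mu$ be the total weight of the cores in a part. Their neighborhoods lie in the part and weigh at most $8\mu$. Each loose vertex of the part sends at least half of its weight to these cores, so the loose vertices weigh at most $8\mu$ as well. □

We now stack the levels, treating the clusters of each level as the vertices of the next.

**Theorem 2.** For any $n$ points in a metric space there is an HST with $d_T\ge\mathrm{dist}$ such that, with $\alpha=O(\log^2n)$, every nonempty $C\subseteq P$ and every $\tau\ge0$ satisfy
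$$w(\{p:d_T(p,C)>\alpha\tau\})\le16\,\mathrm{far}_C(\tau). \tag{3}$$
Consequently, for all $C$ and all $z\ge1$ simultaneously,
$$\mathrm{cost}_z(C)\le\sum_pw(p)\,d_T(p,C)^z\le16\,\alpha^z\,\mathrm{cost}_z(C).$$
The tree can be built deterministically in time polynomial in $n$ and $\log\Delta$.

*Proof.* We carry a parameter $\sigma\ge1$ for use in the next section; here $\sigma=1$. Scale so that nonzero distances exceed $1$. Let $L=2(4\ell+2\delta)+1$ and $r_i=L^i$. We build nested partitions in which every level-$i$ cluster $Q$ has two properties:

(i) its diameter is at most $r_i$;

(ii) the points $p$ with $B(p,r_{i-1}/\sigma)\subseteq Q$ weigh at least $w(Q)/16$.

Level $0$ consists of the distinct points. To build level $i$, take a graph on the level-$(i-1)$ clusters, weighted by $w$. We require that clusters at distance at most $r_{i-1}/\sigma$ are adjacent, and that adjacent clusters are at distance at most $r_{i-1}$. Apply Lemmas 4 and 5 and merge the clusters in each part.

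Two points whose clusters are $e$ edges apart have distance at most $(2e+1)r_{i-1}$, which gives (i). The weight bound in Lemma 5 gives (ii). Once $r_{i-1}/\sigma$ reaches the diameter, let this level and all later ones be $\{P\}$.

For distinct points, let $d_T(p,q)=r_i$, where $i$ is the first level at which they share a cluster. By (i), $d_T\ge\mathrm{dist}$. Put $\alpha=\sigma L^2$. Given $\tau$, let $i\ge0$ be least with $r_{i+1}>\alpha\tau$. Then $d_T(p,C)>\alpha\tau$ exactly when the level-$i$ cluster of $p$ misses $C$. By (ii), a sixteenth of the weight of each such cluster is farther than $r_{i-1}/\sigma>\tau$ from $C$. Summing over these disjoint clusters proves (3). Integrating (3) against $z\tau^{z-1}\,d\tau$ gives the cost bound. □

### 3.4 $\tilde O(nD+n\log\Delta)$ time tree generation

Two steps above are slow: finding all nearby pairs of clusters, and the local search of Lemma 4. Shifted grids will replace the first. The following lemma replaces the second, at the price of longer routes.

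**Lemma 6.** If $G$ is given as a union of cliques of total size $M$, then an $O(\log^2n)$-routing with at most $n$ positive amounts can be found, together with the sets $N(K)$, in $\tilde O(M+n)$ time.

*Proof.* Carve the whole vertex set into blocks $E_1,E_2,\dots$ with cores $K_1,K_2,\dots$. Computing $N^2$ follows walks of the form vertex, clique, vertex, clique, vertex. Each object needs to be expanded only once in each position, because all undeleted vertices reachable from it then enter the current block. So carving takes linear time. Each clique meets at most one core, so the sets $N(K_a)$ also take linear time.

Call a block *rich* if $w(N(K_a))\le8w(K_a)$ and *poor* otherwise. Keep only the cores of rich blocks. We have $N(K_a)\subseteq E_1\cup\dots\cup E_a$. So if $E_a$ is poor, the part of $N(K_a)$ in earlier blocks weighs more than $6w(K_a)\ge3w(E_a)$.

Split each vertex $v$ into $w(v)$ units. Give every unit of a poor block $E_a$ two children of its own among the units in that earlier part of $N(K_a)$. The sets $N(K_a)$ are disjoint and children lie in earlier blocks. We thus obtain a forest of full binary trees whose leaves are the units of the rich blocks.

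At each inner unit, call the child with more leaves below it *heavy* and the other *light*, breaking ties arbitrarily. Move each inner unit to its heavy child and then along light children to a leaf. Each light step at least halves the number of leaves, so this takes at most $1+\log n$ steps. No two inner units reach the same leaf, since the starting unit is recovered by walking up from the leaf through the first heavy edge.

Each leaf now holds at most two units, counting itself. Send them to the core of its block. That core receives at most $2w(E_a)\le4w(K_a)$. A parent and a child are at most $\delta+3$ edges apart in $G$, so $\ell=(1+\log n)(\delta+3)+2$ suffices. □

**Theorem 3.** Given $n$ points in $\mathbb R^D$ whose nonzero distances lie in $(1,\Delta]$, one can build in $\tilde O(nD+n\log\Delta)$ time an HST that, with probability at least $1-1/n$, satisfies all inequalities of Theorem 2 with $\alpha=O(\log^{11/2}n)$.

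*Proof.* Apply a Johnson–Lindenstrauss map into $d=O(\log n)$ dimensions. With probability at least $1-1/n$, it multiplies every pairwise distance by a factor in $[1,2]$. Working with the image therefore at most doubles $\alpha$. The rest is deterministic.

Let $\sigma=(d+1)\sqrt d$, and at level $i$ let $t=r_{i-1}/\sigma$. For $g=0,\dots,d$, take the grid of half-open cubes of side $(d+1)t$, shifted by $gt$ in every coordinate. Make two clusters adjacent if they meet a common cell.

Cells have diameter at most $r_{i-1}$. Conversely, two points at distance at most $t$ are separated by at most one multiple of $t$ in each coordinate. Each multiple is a wall of exactly one grid, so one of the $d+1$ grids keeps the points together. The graph thus meets the requirements in the proof of Theorem 2. It is a union of cliques of total size at most $n(d+1)$, which we find by sorting.

Run that proof with Lemma 6 in place of Lemma 4. In Lemma 5, insert the at most $n$ positive amounts one at a time and cancel each cycle as it appears. Dynamic trees [22] do this in $O(\log n)$ amortized time per insertion. Each of the $O(1+\log\Delta)$ levels therefore takes $\tilde O(n)$ time. Finally, $L=O(\log^2n)$, so $2\sigma L^2=O(\log^{11/2}n)$. □

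This is the tree that the approach of [11] needs for $k$-means. For any set of centers, two passes over the tree (with unary paths contracted) assign every point to its nearest center under $d_T$ in $O(n)$ time. The true cost of this assignment is within a factor $16\alpha^z$ of the best assignment to those centers. The solver of [13] then gives solutions for all $k$ within the same factor of the optimum. For the single task of approximating $k$-means, better factors are known in comparable time [8, 12].

### 3.5 $\Omega(\log k)$ distortion is necessary

For the lower bounds we allow any edge-weighted tree whose nodes include $P$, and any weights $w_T\ge0$. Let $\mathrm{cost}^T_z$ be the resulting cost. We say the tree has *distortion* $\alpha$ if $\mathrm{cost}_z\le\mathrm{cost}_z^T\le\alpha^z\,\mathrm{cost}_z$ on all nonempty sets of centers. The instances below have $k$ distinct points, so no solution has more than $k$ centers.

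**Theorem 4.** Fix $z\ge1$. For each of the following statements there are instances with arbitrarily large $k$.

(a) In a general metric space, every tree has distortion $\Omega(\log k)$.

(b) In Euclidean space, every tree has distortion $\Omega(\log k/\log\log k)$.

(c) For $n$ points on the line, with repetitions, every ultrametric with $d_T\ge\mathrm{dist}$ and $w_T=w$ has distortion $\Omega(k)=\Omega(\log n)$.

*Proof.* For (a) and (b) we use unit weights and a parameter $2\le s\le k$. Root the tree. Repeatedly mark a lowest node whose remaining subtree holds more than $k/s$ points, and set that subtree aside. This marks a nonempty set $V$ of fewer than $s$ nodes. The components left after deleting $V$ hold disjoint point sets $Q_1,Q_2,\dots$, each of size at most $k/s$.

Let $U$ consist of one nearest point of $P$ for each marked node. Then $d_T(p,U)\le2d_T(p,V)$ for all $p$. Also, every path from $Q_a$ to $P\setminus Q_a$ meets $V$. Hence
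$$\mathrm{cost}_z(U)\le\mathrm{cost}^T_z(U)\le2^z\sum_a\mathrm{cost}^T_z(P\setminus Q_a)\le(2\alpha)^z\sum_a\mathrm{cost}_z(P\setminus Q_a). \tag{4}$$

(a) Take $s=2$ and the shortest-path metric of a bounded-degree expander on $k$ vertices. Thus $|N(S)|\ge(1+\xi)|S|$ whenever $|S|\le k/2$, for a constant $\xi>0$. If $|Q|\le k/2$, then for each integer $r\ge0$, at most $(1+\xi)^{-r}|Q|$ points are farther than $r$ from $P\setminus Q$. So $\mathrm{cost}_z(P\setminus Q)=O(|Q|)$, and the last sum in (4) is $O(k)$. The degree is bounded, so a single center costs $\Omega(k\log^zk)$. Hence $\alpha=\Omega(\log k)$.

(b) Take $P=\{1,\dots,d\}^d$, so that $k=d^d$, and take $s=2^d$. The unit cubes centered at the points tile a cube $X$ of side $d$. A ball of radius $\rho=d^{3/2}/20$ has volume at most $(2\pi e/d)^{d/2}\rho^d\le k/4^d$. So at least half of the points are at distance at least $\rho-\sqrt d/2$ from $U$, and $\mathrm{cost}_z(U)=\Omega(k\,d^{3z/2})$.

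Now let $Q$ be nonempty with $|Q|\le k/2^d$, and let $\tilde Q$ be the union of its unit cubes. Write $|Q|/k=\Phi(-a)$, where $\Phi$ is the standard normal distribution function. Then $a=\Omega(\sqrt d)$. The Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson states that the $u$-neighborhood of a set of Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+u)$.

Applying $x\mapsto d\,\Phi(x)+\frac12$ to each coordinate is a $d$-Lipschitz map that takes Gaussian measure to the uniform measure on $X$. So the part of $X$ farther than $r$ from $X\setminus\tilde Q$ has uniform measure at most
$$\Phi(-a-r/d)\le e^{-ar/d}\,\Phi(-a).$$
This part contains the unit cube of every point that is farther than $r+\sqrt d$ from $P\setminus Q$. Such points are therefore at most an $e^{-\Omega(r/\sqrt d)}$ fraction of $Q$, which gives $\mathrm{cost}_z(P\setminus Q)=O(|Q|\,d^{z/2})$. By (4), $\alpha=\Omega(d)=\Omega(\log k/\log\log k)$.

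(c) Place $2^x$ points at each $x\in\{1,\dots,k\}$, and let $Q=\{p:d_T(1,p)<k-1\}$. Then $1\in Q$ and $k\notin Q$. By the ultrametric inequality, every point of $Q$ has tree distance at least $k-1$ from $P\setminus Q$. So $\mathrm{cost}^T_z(P\setminus Q)\ge(k-1)^zw(Q)$.

On the line, a maximal run of $Q$ that ends at $b$ has a center at $b+1$. It costs at most $\sum_{j\ge0}2^{b-j}(j+1)^z=O(2^b)$. Summing over the runs gives $\mathrm{cost}_z(P\setminus Q)=O(w(Q))$, and so $\alpha=\Omega(k)$. □

Part (a) shows that Theorem 1 is optimal up to a constant factor for each fixed $z$. Part (c) shows that its $O(\log k)$ bound is impossible for the kind of tree in Theorem 2.

## 4 Questions

- For HSTs that keep the weights and shorten no distance, we leave a gap between $\Omega(\log n)$ and $O(\log^2n)$. The extra logarithm comes from spacing the levels a factor $L$ apart. Can the nesting argument of Lemma 2 remove it?
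- Can the tree of Theorem 1 be built in near-linear time for Euclidean inputs?
- Is the optimal Euclidean distortion $\Theta(\log k)$ or $\Theta(\log k/\log\log k)$?
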